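# Exact-Score Diffusion Samplers Are Close to Few Affine Maps If and Only If the Data Are Close to a Mixture of Few Low-Rank Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model and a mixture of low-rank Gaussians fitted to the same images often turn the same noise into similar pictures. We study this phenomenon for arbitrary data distributions with bounded support, using exact scores and continuous-time samplers. Our main theorem compares two quantities: the Wasserstein distance from the data to mixtures of $K$ given low-rank Gaussians, and the distance from the sampler's output to the nearest of the $K$ corresponding affine functions of its noise. Up to an additive term of order $\sqrt{\lambda\log K}$, where $\lambda$ bounds the component covariances, they agree within a universal constant for the stochastic sampler, and within the square root of a logarithm of the relative error for the deterministic sampler. No separation or orthogonality is assumed, and the ambient dimension does not appear. For rank $d$, balanced weights and fixed accuracy, an exhaustive-search estimator learns such affine maps from $O(K^2d)$ unlabeled samples. In contrast, predicting *which* map the deterministic sampler uses can require $2^{\Omega(d^{1/8})}$ samples, even for data close to two orthogonal subspaces. We also prove a stability theorem for the deterministic sampler that needs no data model.

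## 1 Introduction

A diffusion model defines both a distribution and a map from noise to images (Song et al., 2021). This map is strikingly reproducible. Models with different architectures or disjoint training sets produce nearly the same image from the same seed (Kadkhodaie et al., 2024; Zhang et al., 2024), and even a fitted Gaussian predicts its coarse content (Wang & Vastola, 2024).

Wang et al. (2024) proposed that diffusion models escape the curse of dimensionality by performing subspace clustering. They proved that training reduces to this problem, with sample complexity linear in the intrinsic dimension, under two hypotheses: the data follow a mixture of low-rank Gaussians (MoLRG) on orthogonal subspaces, and the denoiser is a hard-max combination of projections. To support the data model, their Figure 2 compares images generated from the same noise by a fitted MoLRG and by a trained diffusion model.

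That theory builds the subspaces into the network. The experiment suggests more: an unrestricted diffusion model behaves like the subspace model on data that are only roughly an MoLRG. This does not follow from the closeness of the two distributions, because a sampler can amplify small differences. We therefore ask:

*When does an unrestricted diffusion model generate by choosing a subspace and applying a linear map to its noise, and how much of this map can be learned without the curse of dimensionality?*

### 1.1 Our Contributions

Our theorems concern distributions with bounded support, exact scores and continuous-time samplers.

- **Stability without a data model.** At each positive noise level, the inverse of the deterministic sampler is Lipschitz in the data distribution, with a sharp constant. Nearby distributions therefore generate nearby images from *nearby* seeds (Theorem 1).
- **Equivalence between piecewise affine sampling and the MoLRG model.** Up to an additive $O(\sqrt{\lambda\log K})$, a sampler is close to $K$ affine maps of the *same* seed if and only if the data are close to a mixture of the corresponding Gaussians. The multiplicative loss is $3/\sqrt2$ for the stochastic sampler and a square root of a logarithm for the deterministic one (Theorem 2).
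- **Locating the curse of dimensionality.** When no component is too rare, the affine maps can be learned, up to this approximation error, from a number of unlabeled samples linear in $d$ (Theorem 3). The deterministic sampler's choice among them can require $2^{\Omega(d^{1/8})}$ samples (Theorem 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle A,B\rangle=\operatorname{tr}(AB^T)$ with norm $\|\cdot\|_F$. For a random vector, $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. The quadratic Wasserstein distance is $W_2$. The letter $c$ denotes universal constants.

## 2 Problem Setup

Let $\mathcal P$ be the set of distributions on $\mathbb R^n$ with bounded support. None of our bounds depends on the radius of the support.

### 2.1 Preliminaries on Diffusion Samplers

For $x\sim p\in\mathcal P$ and an independent $\epsilon\sim\mathcal N(0,I_n)$, let $p_\sigma$ be the law of $y_\sigma=x+\sigma\epsilon$. Other noise schedules differ by a rescaling and a change of time. The exact denoiser, its Jacobian and the effective dimension are
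$$D_p(y,\sigma)=\mathbb E[x\mid y_\sigma=y],\qquad J_p=\nabla_yD_p=\frac{\operatorname{Cov}(x\mid y_\sigma=y)}{\sigma^2}\succeq0,\qquad d_p(\sigma)=\mathbb E\operatorname{tr}J_p(y_\sigma,\sigma).$$
Thus $\sigma^2d_p(\sigma)$ is the minimum mean-squared denoising error, and $d_p(\sigma)$ is at most the dimension of the affine hull of the support.

**Deterministic sampler.** The probability flow ODE is
$$\frac{\mathrm dX_\sigma}{\mathrm d\sigma}=\frac{X_\sigma-D_p(X_\sigma,\sigma)}{\sigma}=-\sigma\nabla\log p_\sigma(X_\sigma).\tag{1}$$
In the variables $r=1/\sigma$ and $v=X_\sigma/\sigma$, it reads
$$\frac{\mathrm dv}{\mathrm dr}=\frac{\int x\,e^{r\langle v,x\rangle-r^2\|x\|^2/2}\,p(\mathrm dx)}{\int e^{r\langle v,x\rangle-r^2\|x\|^2/2}\,p(\mathrm dx)},\qquad v(0)=z.\tag{2}$$
This vector field is smooth, bounded, and Lipschitz in $v$ on bounded intervals of $r\ge0$. Hence $z\mapsto X_\sigma$ is a diffeomorphism. We call its inverse $Z^p_\sigma$ the *encoder*.

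For a seed $z\sim\mathcal N(0,I_n)$ we have $X_\sigma\sim p_\sigma$. Since $\mathbb E\|\mathrm dX_\sigma/\mathrm d\sigma\|^2\le n$, the *noise-to-image map* $T_p(z)=\lim_{\sigma\to0}X_\sigma$ exists almost surely and in $L^2$, and has law $p$.

**Stochastic sampler.** With $s=1/\sigma^2$, the reverse SDE becomes (Montanari, 2023)
$$\mathrm dY_s=D_p(Y_s/s,\,s^{-1/2})\,\mathrm ds+\mathrm dw_s,\qquad Y_0=0,\tag{3}$$
where $w$ is a Brownian motion. Its unique strong solution has the law of $(sx+B_s)_{s\ge0}$, with $B$ a Brownian motion independent of $x$. The output is $S_p(w)=\lim_{s\to\infty}Y_s/s\sim p$.

### 2.2 Low-Dimensional Approximations of the Data

For a Gaussian $q=\mathcal N(\mu,\Sigma)$, both equations are linear, with outputs
$$T_q(z)=\mu+\Sigma^{1/2}z,\qquad S_q(w)=\mu+\int_0^\infty\Sigma(I+s\Sigma)^{-1}\,\mathrm dw_s .$$

**Definition 1.** For integers $K,d\ge1$ and $\lambda>0$, let $\mathcal Q(K,d,\lambda)$ be the set of lists $Q=(q_1,\dots,q_K)$ with $q_k=\mathcal N(\mu_k,\Sigma_k)$, $\operatorname{rank}\Sigma_k\le d$ and $\|\Sigma_k\|\le\lambda$. For $p\in\mathcal P$, put
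$$\operatorname{dist}(p,Q)=\min_\pi W_2\Big(p,\sum_k\pi_kq_k\Big),$$
where $\pi$ ranges over probability vectors, and
$$\mathcal E_{\rm ode}(p,Q)^2=\mathbb E\min_k\|T_p(z)-T_{q_k}(z)\|^2,\qquad\mathcal E_{\rm sde}(p,Q)^2=\mathbb E\min_k\|S_p(w)-S_{q_k}(w)\|^2.$$

The first quantity measures how far the data are from an MoLRG. The other two measure how far the samplers are from piecewise affine maps with these $K$ pieces.

## 3 Main Results

### 3.1 A Warm-Up Study: Stability without a Data Model

**Theorem 1.** *Let $p,q\in\mathcal P$ and $\sigma>0$.*

*(i) The encoders satisfy* $\|Z^p_\sigma-Z^q_\sigma\|_{L^2(q_\sigma)}\le W_2(p,q)/\sigma$.

*(ii) There is a coupling of two standard Gaussian seeds $z,z'$ such that*
$$\|z-z'\|_{L^2}\le\frac{2W_2(p,q)}\sigma,\qquad\|T_p(z)-T_q(z')\|_{L^2}\le W_2(p,q)+2\sigma\Big(\sqrt{d_p(\sigma)}+\sqrt{d_q(\sigma)}\Big).$$

**Remark 1.** The proof is in Appendix B. Two point masses give equality in (i). To interpret (ii), suppose that $W_2(p,q)=\varepsilon\sqrt d$ with $0<\varepsilon\le1$, and that both effective dimensions are at most $d$ at $\sigma=\sqrt\varepsilon$. Then the seeds and the images both differ by $O(\sqrt{\varepsilon d})$, whatever $n$ is. Theorem 4 shows that one cannot take $z'=z$ in general.

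### 3.2 From Nearby Seeds to the Same Seed: Mixtures of Low-Rank Gaussians

Near an MoLRG we can keep the seed fixed and obtain a nearly linear bound, provided that we compare the output with all $K$ components.

**Theorem 2.** *Let $p\in\mathcal P$ and $Q\in\mathcal Q(K,d,\lambda)$. Put*
$$\delta=\operatorname{dist}(p,Q)+\sqrt{\lambda\log K},\qquad V=\operatorname{tr}\operatorname{Cov}(p)+d\lambda.$$

*(i) The deterministic sampler satisfies the following bound, whose right side is read as zero if $\delta=0$:*
$$\mathcal E_{\rm ode}(p,Q)\le15\,\delta\sqrt{\log(e+V/\delta^2)}.$$

*(ii) The stochastic sampler satisfies*
$$\mathcal E_{\rm sde}(p,Q)\le\tfrac3{\sqrt2}\operatorname{dist}(p,Q)+\sqrt{2\lambda\log K}.$$

*(iii) Conversely, any jointly distributed $x\sim p$ and $g_k\sim q_k$ satisfy*
$$\operatorname{dist}(p,Q)\le\big(\mathbb E\min_k\|x-g_k\|^2\big)^{1/2}+\sqrt{2\lambda\log K}.$$
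*In particular, the first term may be taken to be $\mathcal E_{\rm ode}(p,Q)$ or $\mathcal E_{\rm sde}(p,Q)$.*

**Remark 2.** The proof is in Appendix C. The theorem has the following implications.

- *An equivalence.* Suppose $\lambda=O(1)$, $V=O(d)$ and $\log K=o(d)$. Then each of $\operatorname{dist}$, $\mathcal E_{\rm ode}$ and $\mathcal E_{\rm sde}$ is $o(\sqrt d)$ if and only if the others are. The subspaces may overlap, and their number may be nearly exponential in $d$.
- *Sampling by projection.* For the model of Wang et al. (2024), $\mu_k=0$ and $\Sigma_k=U_kU_k^T$. Part (i) then says that $T_p(z)\approx U_kU_k^Tz$ for some $k=k(z)$. The unrestricted sampler assigns its seed to a subspace and projects it there.
- *Other generators.* Suppose any generator of $p$ is close to $K$ affine maps $\mu_k+B_kz$ with $\operatorname{rank}B_k\le d$ and $\|B_k\|^2\le\lambda$. By (iii) and (i), the diffusion sampler is then close to the maps $\mu_k+(B_kB_k^T)^{1/2}z$.
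- *The additive term is needed in (i) and (ii).* Take $q_k=\mathcal N(\sqrt{(\log K)/2}\,e_k,I_K)$. Their uniform mixture has $\chi^2$-divergence $(\sqrt K-1)/K$ from $\mathcal N(0,I_K)$, hence $W_2$-distance $O(K^{-1/4})$ by Fact 3. Let $p$ be this mixture conditioned on a large ball, so that $\operatorname{dist}(p,Q)$ is arbitrarily small. Applying the theorem to the single Gaussian $\mathcal N(0,I_K)$ shows that both errors for $Q$ equal $\sqrt{(\log K)/2}+o(1)$.

For the stochastic sampler, the conclusion extends to accurate denoisers of any architecture, with no Lipschitz assumption.

**Corollary 1.** *In the setting of Theorem 2, let $\hat D$ be bounded and measurable, and put $\eta^2=2\int_0^\infty\|\hat D-D_p\|^2_{L^2(p_\sigma)}\sigma^{-3}\,\mathrm d\sigma$. Take a weak solution of (3) with $\hat D$ in place of $D_p$. For every $t>0$, with probability at least $1-t^{-2}-\eta/2$, its output exists and lies within $t\,(\mathcal E_{\rm sde}(p,Q)+\sqrt\lambda\,\eta)$ of some $S_{q_k}(w)$.*

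### 3.3 Sample Complexity of Learning the Noise-to-Image Map

Let $x^{(1)},\dots,x^{(N)}$ be independent samples from $p$. For a nonempty $I\subseteq[N]$, let $G_I$ be the Gaussian whose mean and covariance are those of the empirical distribution of $\{x^{(i)}:i\in I\}$. Let $\mathcal C,\mathcal C'$ range over partitions of $[N]$ into $K$ possibly empty parts. Consider the clustering problem
$$\min_{\mathcal C,\ Q\in\mathcal Q(K,d,\lambda)}f(\mathcal C,Q),\qquad f(\mathcal C,Q)^2=\max_{\mathcal C'}\frac1N\sum_{k,l}|C_k\cap C'_l|\;W_2^2\big(G_{C_k\cap C'_l},\,q_k\big),\tag{4}$$
where empty cells contribute zero. It seeks clusters that still match their low-rank Gaussian after any further split into $K$ parts.

**Theorem 3.** *Let $p\in\mathcal P$ and $Q\in\mathcal Q(K,d,\lambda)$, and let $\pi$ be a probability vector with $N\min_k\pi_k\ge8\log(20K)$. Let $V$ be as in Theorem 2, and put*
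$$\delta_N=W_2\Big(p,\sum_k\pi_kq_k\Big)+\sqrt{\lambda\log K}+Kd\sqrt{\lambda/N}.$$
*With probability at least $0.9$, every optimal list $\hat Q$ of Problem (4) satisfies*
$$\operatorname{dist}(p,\hat Q)\le c\,\delta_N,\qquad\mathcal E_{\rm sde}(p,\hat Q)\le c\,\delta_N,\qquad\mathcal E_{\rm ode}(p,\hat Q)\le c\,\delta_N\sqrt{\log(e+V/\delta_N^2)}.$$

**Theorem 4.** *For every sufficiently large $d$, there are $n\le3d$, standard Gaussians $q_1,q_2$ on two orthogonal $d$-dimensional subspaces of $\mathbb R^n$, and a finite family $\mathcal F\subset\mathcal P$ with the following properties.*

*(i) Every $p\in\mathcal F$ satisfies $W_2^2\big(p,\tfrac12q_1+\tfrac12q_2\big)\le2d^{23/24}$.*

*(ii) Every estimator $\hat T$ computed from $N\le2^{\lfloor d^{1/8}\rfloor-2}$ samples satisfies*
$$\max_{p\in\mathcal F}\ \mathbb E\|\hat T(z)-T_p(z)\|^2\ge d/5.$$

**Remark 3.** Both proofs are in Appendix D. In Theorem 3, taking $N\ge K^2d/\varepsilon^2$ makes the sampling term at most $\varepsilon\sqrt{d\lambda}$. A number of samples linear in $d$ thus predicts the output of the infinite-data diffusion model, up to the approximation error and a choice among $K$ candidates.

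In Theorem 4, the distribution is known in advance to vanishing relative error. By Theorem 2, so are the two candidate images for a random seed. The remaining bit is what requires superpolynomially many samples.

## 4 Conclusion & Discussion

For bounded data and exact scores, closeness to a mixture of few low-rank Gaussians is equivalent to closeness of the sampler to the corresponding affine maps. This gives the same-noise experiment of Wang et al. (2024) a precise meaning, provided that each output is compared with every component. Whether a given image dataset is close to such a mixture remains an empirical question.

We do not know whether the logarithm in Theorem 2(i) is necessary. We give no efficient algorithm for Problem (4), and we do not claim that its dependence on $K$ is optimal. Score errors are treated only for the stochastic sampler, and discretization is not treated.

## References

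T. Alberts, Y. Xu, and Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chewi, A.-A. Pooladian, and M. S. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154, 2025.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.

Y. Iguchi and P. Fearnhead. Diffusion models for high-dimensional clustered data: intrinsic-dimension adaptivity via Bayesian classification. arXiv:2608.19067, 2026.

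Z. Kadkhodaie, F. Guth, E. P. Simoncelli, and S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. *ICLR*, 2024.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

H. Liu, P. Wang, and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

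M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

B. Wang and J. J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. *TMLR*, 2024.

B. Wang, J. Zavatone-Veth, and C. Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908, 2026.

P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma, and Q. Qu. Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426, 2024.

J. Wu and C. Cai. Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. arXiv:2605.30153, 2026.

H. Zhang, J. Zhou, Y. Lu, M. Guo, P. Wang, L. Shen, and Q. Qu. The emergence of reproducibility and consistency in diffusion models. *ICML*, 2024.

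# Supplementary Material

Appendix A discusses earlier work. Appendices B–D contain the proofs, and Appendix E states the published facts that they use.

## A Related Works and Discussions

**Stability of noise-to-image maps.** The map $T_p$ is the heat flow map of Kim & Milman (2012). The closest stability theorem is due to Chewi et al. (2025). They bound $\|T_p-T_q\|_{L^2}$ by the square root of a relative Fisher information, under Hessian bounds on one distribution. For mixtures with a common nonsingular covariance, their constant is exponential in the squared norms of the means. Our bounds use $W_2$, allow mutually singular distributions, and have no exponential factor. Wang et al. (2026) analyze same-seed consistency for linear denoisers.

**Shared-noise couplings.** Equation (3) is stochastic localization (Eldan, 2013). Eldan et al. (2020) used such martingales to bound distances to Gaussians from above. Alberts et al. (2025) showed that the shared-noise distance and $W_2$ induce the same topology on measures supported in a compact set. We need a quantitative bound with a Gaussian reference, which we prove as Lemma 4.

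**Low-dimensional mixtures.** Wu & Cai (2026) study distribution estimation on unions of subspaces, and Iguchi & Fearnhead (2026) study posterior classification along the sampler for Gaussian mixtures. Our subject is the output for a given seed when the mixture model is misspecified.

**Borrowed ideas.** Lemma 1 is known; see Mikulincer & Shenfeld (2023). Lemma 3 combines it with the classical nonlinear variation-of-constants argument. Problem (4) adapts the resilience principle of Steinhardt et al. (2018). Liu et al. (2026) also use bounds that hold uniformly over subsets in subspace clustering.

## B Proofs in Section 3.1

**Lemma 1.** *Let $p\in\mathcal P$ and $0<\rho\le\sigma$. The flow map $X_\rho\mapsto X_\sigma$ is $(\sigma/\rho)$-Lipschitz, and $Z^p_\sigma$ is $(1/\sigma)$-Lipschitz.*

*Proof.* The Jacobian in $v$ of the field in (2) is $r$ times a covariance matrix. The distance between two solutions is therefore nondecreasing in $r$. Substitute $v=X_\sigma/\sigma$. ∎

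The next lemma controls the end of a trajectory without any dependence on $n$.

**Lemma 2.** *For $p\in\mathcal P$ and $\sigma>0$,*
$$\|T_p(z)-D_p(X_\sigma,\sigma)\|_{L^2}\le\|x-D_p(y_\sigma,\sigma)\|_{L^2}=\sigma\sqrt{d_p(\sigma)}.$$

*Proof.* Write $D=D_p(X_\sigma,\sigma)$ and $T=T_p(z)$, and let $\Phi_\rho$ be the flow map $X_\rho\mapsto X_\sigma$. As a function of $X_\rho$, the vector $D$ is bounded and has bounded gradient. By (1) and integration by parts, for $\rho<\sigma$,
$$\frac{\mathrm d}{\mathrm d\rho}\mathbb E\langle D,X_\rho\rangle=\rho\,\mathbb E\operatorname{tr}\big(J_p(X_\sigma,\sigma)\,\nabla\Phi_\rho(X_\rho)\big)\le\sigma\,d_p(\sigma).$$
The inequality uses $J_p\succeq0$ and Lemma 1. Integrating over $(0,\sigma)$ gives $\mathbb E\langle D,X_\sigma-T\rangle\le\sigma^2d_p(\sigma)$.

Integration by parts at level $\sigma$ gives $\mathbb E\langle D,X_\sigma-D\rangle=\sigma^2d_p(\sigma)$. Hence $\mathbb E\langle D,T-D\rangle\ge0$, and
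$$\mathbb E\|T-D\|^2\le\mathbb E\|T\|^2-\mathbb E\|D\|^2=\sigma^2d_p(\sigma).\qquad∎$$

**Lemma 3.** *Let $p,q\in\mathcal P$, and let $X'$ solve (1) for $q$. Then*
$$\|Z^p_\sigma(X'_\sigma)-Z^q_\sigma(X'_\sigma)\|\le\int_\sigma^\infty\|(D_p-D_q)(X'_\rho,\rho)\|\,\frac{\mathrm d\rho}{\rho^2}.$$

*Proof.* The encoder $Z^p_\rho$ is constant along trajectories of $p$. Differentiating it along $X'$ leaves only the difference of the two velocities:
$$\frac{\mathrm d}{\mathrm d\rho}Z^p_\rho(X'_\rho)=\nabla Z^p_\rho(X'_\rho)\,\frac{(D_p-D_q)(X'_\rho,\rho)}\rho .$$
By (2), $\|Z^p_\rho(y)-y/\rho\|\le\sup\|D_p\|/\rho$. Thus, as $\rho\to\infty$, $Z^p_\rho(X'_\rho)$ tends to the seed of $X'$, which is $Z^q_\sigma(X'_\sigma)$. Integrate and apply Lemma 1. ∎

*Proof of Theorem 1.* Put $\omega=W_2(p,q)$ and $F(\rho)=\|D_p-D_q\|_{L^2(q_\rho)}$. Joint convexity of relative entropy, applied to an optimal coupling, gives $\mathrm{KL}(q_\sigma\|p_\sigma)\le\omega^2/(2\sigma^2)$. By Fact 2 and Cauchy–Schwarz,
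$$H(\sigma):=\int_\sigma^\infty F(\rho)\frac{\mathrm d\rho}{\rho^3}\le\frac{\omega}{2\sigma^2}.$$
Consequently,
$$\int_\sigma^\infty F(\rho)\frac{\mathrm d\rho}{\rho^2}=\sigma H(\sigma)+\int_\sigma^\infty H(\rho)\,\mathrm d\rho\le\frac\omega\sigma.$$
Lemma 3 and Minkowski's inequality prove (i).

For (ii), couple $x\sim p$ and $x'\sim q$ optimally, and set $z=Z^p_\sigma(x+\sigma\epsilon)$ and $z'=Z^q_\sigma(x'+\sigma\epsilon)$. Both are standard Gaussian. Lemma 1 and (i) give $\|z-z'\|_{L^2}\le2\omega/\sigma$. Lemma 2 gives $\|T_p(z)-x\|_{L^2}\le2\sigma\sqrt{d_p(\sigma)}$, and likewise for $q$. The triangle inequality finishes the proof. ∎

## C Proofs in Section 3.2

### C.1 An Estimate for a Single Gaussian

**Lemma 4.** *Let $p\in\mathcal P$ and $q=\mathcal N(\mu,\Sigma)$, and put $\Psi(p)=\mathbb E\|S_p(w)-S_q(w)\|^2$. Then $\Psi(p)\le\frac92W_2^2(p,q)$.*

*Moreover, let $u_\sigma=(D_p-D_q)(y_\sigma,\sigma)$ with $y_\sigma\sim p_\sigma$, and let $J_q(\sigma)=\Sigma(\Sigma+\sigma^2I)^{-1}$. For every $\sigma>0$,*
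$$\mathbb E\|u_\sigma\|^2+4\int_\sigma^\infty\mathbb E\langle u_\rho,J_q(\rho)u_\rho\rangle\frac{\mathrm d\rho}\rho\le\Psi(p).\tag{5}$$

*Proof.* Translate so that $\mu=0$. Let $A_s=\Sigma(I+s\Sigma)^{-1}$. Then $A_s'=-A_s^2$, $\int_0^\infty A_s^2\,\mathrm ds=\Sigma$, and $0\preceq sA_s\preceq I$. Integrals in $s$ without limits are over $(0,\infty)$.

Realize (3) as $Y_s=sx+B_s$, with $w$ as in Fact 1. Put $D_s=\mathbb E[x\mid Y_s]$ and $C_s=\operatorname{Cov}(x\mid Y_s)$. Then $S_p(w)=x=\mathbb Ex+\int C_s\,\mathrm dw_s$, so
$$\Psi(p)=\|\mathbb Ex\|^2+\int\mathbb E\|C_s-A_s\|_F^2\,\mathrm ds=\mathbb E\|x\|^2+\operatorname{tr}\Sigma-2\int\mathbb E\langle A_s,C_s\rangle\,\mathrm ds.\tag{6}$$

The process $u=D_s-A_sY_s$ starts at $\mathbb Ex$ and satisfies $\mathrm du=(C_s-A_s)\,\mathrm dw_s-A_su\,\mathrm ds$. Apply Itô's formula to $\|u\|^2$ and substitute $s=\rho^{-2}$, noting that $sA_s=J_q(\rho)$. Together with (6), this gives (5).

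*Step 1: differentiate $\Psi$.* Let $(x_0,\Delta)$ be bounded and independent of $B$. Apply the construction above to $x=x_0+\theta\Delta$ for $\theta\in[0,1]$, and put $\Gamma_s=\operatorname{Cov}(x,\Delta\mid Y_s)$. By Fact 1, the martingale $\mathbb E[\Delta\mid Y_s]$ has differential $\Gamma_s^T\mathrm dw_s$. Therefore
$$\|\mathbb E\Delta\|^2+\int\mathbb E\|\Gamma_s\|_F^2\,\mathrm ds\le\mathbb E\|\Delta\|^2,\tag{7}$$
$$\mathbb E\langle x,\Delta\rangle=\langle\mathbb Ex,\mathbb E\Delta\rangle+\int\mathbb E\langle C_s,\Gamma_s\rangle\,\mathrm ds,\qquad\frac{\mathrm d}{\mathrm ds}\mathbb E\Gamma_s=-\mathbb E[C_s\Gamma_s].\tag{8}$$

We have $\mathbb E\langle A_s,C_s\rangle=\mathbb E\langle x-D_s,A_s(x-D_s)\rangle$. The derivative of $D_s$ in $\theta$ is $sC_s\Delta$ plus a function of $Y_s$ with at most linear growth. That function is orthogonal to $A_s(x-D_s)$ in $L^2$, so
$$\partial_\theta\,\mathbb E\langle A_s,C_s\rangle=2\,\mathbb E\langle A_s(I-sC_s),\Gamma_s\rangle.$$
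Since $\|A_s(I-sC_s)\|_F\le\|A_s\|_F+\|C_s\|_F$, Cauchy–Schwarz and (7) show that this derivative is integrable over $(\theta,s)$. Thus $\Psi$ is absolutely continuous in $\theta$, and (6) and (8) give, almost everywhere,
$$\tfrac12\partial_\theta\Psi=\langle\mathbb Ex,\mathbb E\Delta\rangle+\int\mathbb E\langle C_s-2A_s+2sA_sC_s,\ \Gamma_s\rangle\,\mathrm ds.$$

*Step 2: add a total derivative.* The function $\langle sA_s,\mathbb E\Gamma_s\rangle$ vanishes at $s=0$. It also vanishes at infinity, because $D_s\to x$ in $L^2$. Integrating its derivative with (8) gives
$$\int\mathbb E\langle A_s-sA_s^2-sC_sA_s,\ \Gamma_s\rangle\,\mathrm ds=0.$$
Add this to the previous display, and write $E_s=C_s-A_s$:
$$\tfrac12\partial_\theta\Psi=\langle\mathbb Ex,\mathbb E\Delta\rangle+\int\mathbb E\langle E_s+2sA_sE_s-sE_sA_s,\ \Gamma_s\rangle\,\mathrm ds.$$

Diagonalize $sA_s$, with eigenvalues $a_i\in[0,1]$. The first matrix in the integrand has entries $(1+2a_i-a_j)(E_s)_{ij}$. The convex function $\frac12[(1+2a-b)^2+(1+2b-a)^2]$ is at most $9/2$ at the corners of $[0,1]^2$, hence on the whole square. As $E_s$ is symmetric, that matrix has squared Frobenius norm at most $\frac92\|E_s\|_F^2$. By (6), (7) and Cauchy–Schwarz,
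$$\tfrac12|\partial_\theta\Psi|\le\tfrac3{\sqrt2}\sqrt\Psi\,\|\Delta\|_{L^2}.$$
Hence $\sqrt\Psi$ is $(3/\sqrt2)$-Lipschitz on $(\mathcal P,W_2)$.

*Step 3: approach $q$.* Let $q^j$ be $q$ conditioned on the ball of radius $j$, so that $W_2(q^j,q)\to0$. For each $s>0$, the density of $Y_s$ and the posterior covariance converge pointwise to those for $q$. The latter covariance is $A_s$.

Since $\langle A_s,C_s\rangle\ge0$, Fatou's lemma shows that the last integral in (6) has lower limit at least $\operatorname{tr}\Sigma$. Hence $\Psi(q^j)\to0$, and Step 2 gives the claim. ∎

### C.2 Proof of Theorem 2

Put $\omega=\operatorname{dist}(p,Q)$ and $R^2=\operatorname{tr}\operatorname{Cov}(p)$. Take optimal weights $\pi$ and discard indices of weight zero. There is a random triple $(x,g,k)$ with
$$x\sim p,\qquad k\sim\pi,\qquad g\mid k\sim q_k,\qquad\|x-g\|_{L^2}=\omega.$$
Let $p_k\in\mathcal P$ be the law of $x$ given $k$. Then $\sum_k\pi_kW_2^2(p_k,q_k)\le\omega^2$. In parts (i) and (ii), expectations include the random index $k$.

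Let $\beta(\sigma)=\|(D_{p_k}-D_p)(y_\sigma,\sigma)\|_{L^2}$. Since $p_k\le p/\pi_k$, Fact 2 gives
$$\int_0^\infty\beta(\sigma)^2\frac{\mathrm d\sigma}{\sigma^3}\le\sum_k\pi_k\log\frac1{\pi_k}\le\log K.\tag{9}$$
Also $\beta\le R$, because $D_{p_k}-D_p=\mathbb E[x-D_p\mid y_\sigma,k]$.

**Part (i).** If $\delta=0$, then $p=q_1$ is a point mass and the claim is trivial. Otherwise put $\sigma_*=\delta/\sqrt{d+\log K}$. Since $\int_{\sigma_*/2}^{\sigma_*}\sigma^{-3}\mathrm d\sigma=3/(2\sigma_*^2)$, (9) provides $\sigma_0\in[\sigma_*/2,\sigma_*]$ with $\beta(\sigma_0)\le\delta$. Define
$$y=x+\sigma_0\epsilon,\qquad z=Z^p_{\sigma_0}(y),\qquad z'=Z^{p_k}_{\sigma_0}(y),\qquad L=\mu_k+J_{q_k}(\sigma_0)^{1/2}(y-\mu_k).$$
The seed $z$ is standard Gaussian, so
$$\mathcal E_{\rm ode}\le\|T_p(z)-L\|_{L^2}+\|L-T_{q_k}(z')\|_{L^2}+\sqrt\lambda\,\|z'-z\|_{L^2}.\tag{10}$$

*First term.* With $J=J_{q_k}(\sigma_0)$,
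$$x-L=(I-J^{1/2})(x-g)+(I-J^{1/2})(g-\mu_k)-\sigma_0J^{1/2}\epsilon.$$
Each eigenvalue $t$ of $\Sigma_k$ satisfies
$$\sqrt t\Big(1-\sqrt{t/(t+\sigma_0^2)}\Big)\le\frac{\sqrt t\,\sigma_0^2}{t+\sigma_0^2}\le\frac{\sigma_0}2.$$
As the rank is at most $d$, we obtain $\|x-L\|_{L^2}\le\omega+\frac32\sigma_0\sqrt d\le\frac52\delta$.

The vector $D_{p_k}(y,\sigma_0)$ is the best predictor of $x$ from $(y,k)$. Hence
$$\|x-D_p(y,\sigma_0)\|_{L^2}\le\|x-L\|_{L^2}+\beta(\sigma_0)\le\tfrac72\delta.$$
By Lemma 2, the first term of (10) is at most $2\cdot\frac72\delta+\frac52\delta=9.5\,\delta$.

*Second term.* Let $X'$ be the trajectory of $p_k$ with $X'_{\sigma_0}=y$. Given $k$, the vector $X'_\sigma$ has law $(p_k)_\sigma$. Using $D_{q_k}(y,\sigma)=y-\sigma^2(\Sigma_k+\sigma^2I)^{-1}(y-\mu_k)$, we compute
$$\frac{\mathrm d}{\mathrm d\sigma}\Big[J_{q_k}(\sigma)^{1/2}(X'_\sigma-\mu_k)\Big]=-\frac1\sigma J_{q_k}(\sigma)^{1/2}(D_{p_k}-D_{q_k})(X'_\sigma,\sigma).$$
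The bracket equals $L-\mu_k$ at $\sigma_0$ and tends to $\Sigma_k^{1/2}z'$ at infinity. Let $\alpha(\sigma)/\sigma$ be the $L^2$ norm of the right side. The second term of (10) is then at most $\int_{\sigma_0}^\infty\alpha(\sigma)\,\mathrm d\sigma/\sigma$. Lemma 4 and $\|J_{q_k}(\sigma)\|\le\lambda/\sigma^2$ give
$$\int_0^\infty\alpha(\sigma)^2\frac{\mathrm d\sigma}\sigma\le\frac98\omega^2,\qquad\alpha(\sigma)\le\frac3{\sqrt2}\cdot\frac{\sqrt\lambda\,\omega}\sigma.\tag{11}$$

*Third term.* By Lemma 3 and Minkowski's inequality, it is at most $\sqrt\lambda\int_{\sigma_0}^\infty\beta(\sigma)\,\mathrm d\sigma/\sigma^2$.

*Summation.* Split both integrals at $\sigma_1=\max\{\sigma_0,\sqrt\lambda(1+R/\delta)\}$. By (11) and $\beta\le R$, their tails sum to at most $(3/\sqrt2+1)\delta$. By Cauchy–Schwarz, (9) and (11), the parts over $[\sigma_0,\sigma_1]$ sum to at most $\sqrt{9/8}\,\delta\sqrt{\log(\sigma_1/\sigma_0)}$.

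We have $\lambda(d+\log K)\le V+\delta^2$ and $R^2\le V$. These imply $\sigma_1/\sigma_0\le3(1+V/\delta^2)$, so $\log(\sigma_1/\sigma_0)\le2.1\log(e+V/\delta^2)$. Altogether,
$$\mathcal E_{\rm ode}\le12.7\,\delta+1.6\,\delta\sqrt{\log(e+V/\delta^2)},$$
which proves (i).

**Part (ii).** Let $Y_s=sx+B_s$, and define $\mathrm dw=\mathrm dY-D_p\,\mathrm ds$ and $\mathrm dw'=\mathrm dY-D_{p_k}\,\mathrm ds$, with drifts evaluated as in (3). By Fact 1, $w$ is a Brownian motion, and so is $w'$ conditionally on $k$. Moreover $x=S_p(w)=S_{p_k}(w')$. With $A^k_s=\Sigma_k(I+s\Sigma_k)^{-1}$,
$$S_p(w)-S_{q_k}(w)=\big[S_{p_k}(w')-S_{q_k}(w')\big]-\int A^k_s(D_{p_k}-D_p)\,\mathrm ds.$$
By Lemma 4, the bracket has $L^2$ norm at most $3\omega/\sqrt2$. Since $\int(A^k_s)^2\mathrm ds=\Sigma_k$, Cauchy–Schwarz gives
$$\Big\|\int A^k_sh_s\,\mathrm ds\Big\|^2\le\lambda\int\|h_s\|^2\,\mathrm ds\tag{12}$$
for every square-integrable $h$. By (9), the last integral therefore has $L^2$ norm at most $\sqrt{2\lambda\log K}$.

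**Part (iii).** Let $\kappa$ be the smallest index minimizing $\|x-g_k\|$, and now put $\pi_k=\mathbb P(\kappa=k)$. The law $\nu_k$ of $g_k$ given $\kappa=k$ satisfies $\nu_k\le q_k/\pi_k$. By Fact 3,
$$W_2^2\Big(\sum_k\pi_k\nu_k,\sum_k\pi_kq_k\Big)\le\sum_k2\lambda\pi_k\log\frac1{\pi_k}\le2\lambda\log K.$$
The pair $(x,g_\kappa)$ couples $p$ with $\sum_k\pi_k\nu_k$. The triangle inequality completes the proof. ∎

### C.3 Proof of Corollary 1

On the space of paths $Y$, define $\hat w_s=Y_s-\int_0^s\hat D$. Define $S_{q_k}(\hat w)$ pathwise by integration by parts, whenever the limit at infinity exists.

Under the law of the exact sampler, $\mathrm d\hat w=\mathrm dw+(D_p-\hat D)\,\mathrm ds$. By (12), the quantity $\min_k\|\lim_s Y_s/s-S_{q_k}(\hat w)\|$ has $L^2$ norm at most $\mathcal E_{\rm sde}+\sqrt\lambda\,\eta$. The required event thus has probability at least $1-t^{-2}$ under this law.

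By Girsanov's theorem on increasing finite horizons, the relative entropy of the exact path law with respect to the approximate one is $\eta^2/2$. By Pinsker's inequality, passing to the approximate law changes probabilities by at most $\eta/2$. Under that law, $\hat w$ is the driving noise. ∎

## D Proofs in Section 3.3

### D.1 Proof of Theorem 3

A minimizer exists because the admissible covariances form a compact set and $f$ is continuous and coercive in the means of the nonempty parts.

Put $\omega=W_2(p,\sum_k\pi_kq_k)$. Extend the samples to independent triples $(x^{(i)},g^{(i)},k_i)$ as in Appendix C.2. Write $g^{(i)}=\mu_{k_i}+B_{k_i}a_i$, where $B_k\in\mathbb R^{n\times d}$, $B_kB_k^T=\Sigma_k$, and the $a_i$ are independent $\mathcal N(0,I_d)$ vectors given the labels. Let $\mathcal C^\star$ be the partition by labels. Let $G'_I$ be defined like $G_I$, with $g^{(i)}$ in place of $x^{(i)}$.

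*The true partition has small cost.* Condition on the labels. For a fixed partition $\mathcal C'$, put
$$F_{\mathcal C'}=\Big(\sum_{k,l}|C^\star_k\cap C'_l|\;W_2^2\big(G'_{C^\star_k\cap C'_l},q_k\big)\Big)^{1/2}.$$
By Fact 4, moving the points of a cell $I$ by vectors $h_i$ moves its Gaussian by at most $(\sum_{i\in I}\|h_i\|^2/|I|)^{1/2}$ in $W_2$. Hence $F_{\mathcal C'}$ is $\sqrt\lambda$-Lipschitz in $(a_1,\dots,a_N)$, and
$$\sqrt N\,f(\mathcal C^\star,Q)\le\Big(\sum_i\|x^{(i)}-g^{(i)}\|^2\Big)^{1/2}+\max_{\mathcal C'}F_{\mathcal C'}.$$

For a cell $I\subseteq C_k^\star$ of size $j\ge1$, let $\bar a$ and $M$ be the empirical mean and covariance of its $a_i$. Then
$$W_2^2(G'_I,q_k)\le\lambda\big(\|\bar a\|^2+\|M^{1/2}-I_d\|_F^2\big)\le\lambda\big(\|\bar a\|^2+\|M-I_d\|_F^2\big).$$
Here $\mathbb E\|\bar a\|^2=d/j$. Since $jM$ is Wishart with $j-1$ degrees of freedom,
$$\mathbb E\|M-I_d\|_F^2=\frac{(j-1)d(d+1)+d}{j^2}\le\frac{d(d+1)}j.$$
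There are at most $K^2$ cells, so $\mathbb EF_{\mathcal C'}\le\sqrt{3\lambda}\,Kd$. Applying Fact 5 to the $K^N$ partitions gives
$$\mathbb Ef(\mathcal C^\star,Q)\le\omega+Kd\sqrt{3\lambda/N}+\sqrt{2\lambda\log K}\le2\delta_N.$$

By Markov's inequality, $f(\mathcal C^\star,Q)\le40\delta_N$ with probability at least $0.95$. By Chernoff's bound, $|C^\star_k|\ge N\pi_k/2$ for all $k$ with probability at least $1-\sum_ke^{-N\pi_k/8}\ge0.95$. Assume both events.

*Every minimizer is close to $Q$.* Let $(\hat{\mathcal C},\hat Q)$ be optimal. Use each of $\mathcal C^\star,\hat{\mathcal C}$ as the splitting partition for the other. The triangle inequality through $G_{C^\star_k\cap\hat C_l}$ gives
$$\Big(\frac1N\sum_{k,l}|C^\star_k\cap\hat C_l|\,W_2^2(q_k,\hat q_l)\Big)^{1/2}\le f(\mathcal C^\star,Q)+f(\hat{\mathcal C},\hat Q)\le80\,\delta_N.$$
Thus $\sum_k\pi_k\min_lW_2^2(q_k,\hat q_l)\le2(80\delta_N)^2$. Replacing each $q_k$ by its nearest $\hat q_l$ shows that $\operatorname{dist}(p,\hat Q)\le c\,\delta_N$. The other two bounds follow from Theorem 2, since $t\sqrt{\log(e+V/t^2)}$ is increasing in $t$. ∎

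### D.2 Proof of Theorem 4

We attach a small binary key to each sample and let the key determine its subspace. The sampler settles the key before it can distinguish the subspaces, so its choice follows an arbitrary lookup table.

**Construction.** Let $m=\lfloor d^{1/8}\rfloor$ and $\tau=d^{5/12}$, so that
$$m\tau^2\le d^{23/24},\qquad\tau\ge m\,d^{1/4}d^{1/24}.\tag{13}$$
Write $\mathbb R^n=\mathbb R^m\times\mathbb R^d\times\mathbb R^d$, with blocks numbered $0,1,2$. Let $q_k$ be standard Gaussian on block $k$.

For each $b:\{\pm1\}^m\to\{1,2\}$ with $b(-\xi)=3-b(\xi)$, define $p_b$ as follows. Draw a uniform key $\xi$ and an independent uniform point $a$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Put $\tau\xi$ in block $0$, $a$ in block $b(\xi)$, and zero in the remaining block. Let $\mathcal F$ consist of all these distributions.

A standard Gaussian $g\in\mathbb R^d$ satisfies $\mathbb E(\|g\|-\sqrt d)^2\le\mathbb E(\|g\|^2-d)^2/d=2$. The squared distance in (i) is therefore at most $m\tau^2+2$, which proves (i).

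**The flow.** Put $\varphi(t)=\log\mathbb Ee^{ta_1}$ and $\psi=\varphi'$. The product formula for Bessel functions gives $\mathbb Ee^{ta_1}=\prod_i(1+dt^2/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function of order $d/2-1$. Hence $\psi(t)/t$ is positive and decreases from $\mathbb Ea_1^2=1$. Also $\psi$ increases to $\sqrt d$. In particular $0\le\psi(t)\le\min\{t,\sqrt d\}$ for $t\ge0$.

Let $v=(v^0,v^1,v^2)$ solve (2) for $p_b$, and put $t_k=\|v^k\|$ for $k=1,2$. At time $r$, the posterior of the key is
$$P_r(\xi)\propto\exp\big(r\tau\langle v^0,\xi\rangle+\varphi(rt_{b(\xi)})\big).$$
The directions of $v^1,v^2$ are constant, and
$$(v^0)'=\tau\,\mathbb E_{P_r}\xi,\qquad t_k'=P_r(b(\xi)=k)\,\psi(rt_k).$$

Call the seed *good* if $|t_k(0)-\sqrt d|\le10$ for $k=1,2$ and $|z^0_i|\ge1/(20m)$ for all $i$. This has probability at least $1-0.04-0.04=0.92$ and is independent of $\xi^*=\operatorname{sign}(z^0)$.

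Fix a good seed, and suppose by symmetry that $b(\xi^*)=1$. Put $e_i=\xi_i^*v_i^0$ and $h=t_2-t_1$. For large $d$ we have $t_k\le(2+r)\sqrt d$, so $\psi(rt_k)\le3r\sqrt d$. Therefore
$$|h'|\le3r\sqrt d,\qquad|\varphi(rt_2)-\varphi(rt_1)|\le3r^2\sqrt d\,|h|.\tag{14}$$

*Times $r\le r_1:=d^{-1/4}$.* By (14), $|h|\le22$. Pairing keys that differ only in bit $i$ shows that the posterior log-odds of $\xi_i=\xi_i^*$ are at least $2r\tau e_i-66\,r\,d^{1/4}$. For large $d$, (13) makes this nonnegative whenever $e_i\ge1/(40m)$. Thus $e_i$ is nondecreasing on $[0,r_1]$, and $e_i(r_1)\ge1/(20m)$.

*Times $r\ge r_1$.* Suppose that at time $r$ we have
$$h\le22\qquad\text{and}\qquad e_i\ge\frac{r\,d^{1/4}}{20m}\quad\text{for all }i.\tag{15}$$
This holds at $r_1$. For large $d$, (13)–(15) and the monotonicity of $\varphi$ imply
$$\frac{1-P_r(\xi^*)}{P_r(\xi^*)}\le e^{66r^2\sqrt d}\Big(\prod_i(1+e^{-2r\tau e_i})-1\Big)\le2m\exp\Big(-r^2\sqrt d\,\Big(\frac{d^{1/24}}{10}-66\Big)\Big)\le\frac14.\tag{16}$$
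So (15) implies $P_r(\xi^*)\ge4/5$.

Conversely, (15) persists as long as $P_r(\xi^*)\ge3/4$. Indeed, in that case $e_i'\ge\tau/2\ge d^{1/4}/(20m)$. Moreover, whenever $0\le h\le23$ we have $t_2\le3t_1$, so $\psi(rt_2)\le3\psi(rt_1)$ and $h'\le0$. By continuity, (15) and (16) hold for all $r\ge r_1$.

In particular $P_r(\xi^*)\to1$. Thus $(v^0)'\to\tau\xi^*$, $t_1'\to\sqrt d$ and $t_2'\to0$. Since $T_{p_b}(z)=\lim_{r\to\infty}v/r$, every good seed satisfies
$$T_{p_b}(z)=\begin{cases}\big(\tau\xi^*,\ \sqrt d\,z^1/\|z^1\|,\ 0\big)&\text{if }b(\xi^*)=1,\\[2pt]\big(\tau\xi^*,\ 0,\ \sqrt d\,z^2/\|z^2\|\big)&\text{if }b(\xi^*)=2.\end{cases}$$
These two points are at squared distance $2d$.

**The lower bound.** Choose $b$ by independent fair coins, one for each of the $2^{m-1}$ pairs $\{\xi,-\xi\}$. With $N\le2^{m-2}$ samples, at most half of these pairs are observed. Hence, with probability at least $0.46$, the seed is good and the pair of $\xi^*$ is unobserved.

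On that event, $b(\xi^*)$ is a fair coin given the samples and the seed. Any prediction then has conditional expected squared error at least $d/2$. The average risk over $\mathcal F$ is at least $0.23\,d\ge d/5$. ∎

## E Auxiliary Results

**Fact 1** (filtering equation; see Eldan, 2013; El Alaoui & Montanari, 2022). Let $(x,h)$ be bounded random vectors independent of a Brownian motion $B$, and let $Y_s=sx+B_s$. Conditioning $(x,h)$ on $Y_s$ is equivalent to conditioning on $(Y_t)_{t\le s}$. The process $w_s=Y_s-\int_0^s\mathbb E[x\mid Y_t]\,\mathrm dt$ is a Brownian motion, and
$$\mathrm d\,\mathbb E[h\mid Y_s]=\operatorname{Cov}(h,x\mid Y_s)\,\mathrm dw_s.$$

**Fact 2** (Verdú, 2010). For $p,q\in\mathcal P$ and $\sigma>0$,
$$\mathrm{KL}(q_\sigma\|p_\sigma)=\int_\sigma^\infty\|D_p-D_q\|^2_{L^2(q_\rho)}\frac{\mathrm d\rho}{\rho^3}.$$
This also follows from Fact 1 and Girsanov's theorem applied to (3).

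**Fact 3** (Talagrand, 1996). If $q$ is a possibly degenerate Gaussian with covariance at most $\lambda I$, then $W_2^2(\nu,q)\le2\lambda\,\mathrm{KL}(\nu\|q)$ for every distribution $\nu$.

**Fact 4** (Gelbrich, 1990). Replacing two distributions with finite second moments by the Gaussians with the same means and covariances does not increase their $W_2$-distance.

**Fact 5** (Gaussian concentration and the maximal inequality; Boucheron et al., 2013). If $F_1,\dots,F_M$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then
$$\mathbb E\max_jF_j\le\max_j\mathbb EF_j+\ell\sqrt{2\log M}.$$
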